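# A Sharp Convergence Criterion for Three-point Step Size Gradient Methods on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Barzilai–Borwein method converges on every strictly convex quadratic without safeguards. We determine when this remains true for step sizes fitted by least squares to fixed combinations of the last three iterates. Let $\kappa$ be the condition number. Such a rule converges from every start, and then R-linearly, unless it uses only the vector $s_{k-1}+\mu s_{k-2}$ with $1\le\mu<\kappa-1$. In that case some run has error of exact order $\mu^k$. Two of the four step sizes of Sun, Zhao and Wang have the critical weight $\mu=1$, so they converge from every start if and only if $\kappa\le2$. For these two we prove that every run tends either to the minimizer or to a two-cycle along an eigenvector, and that convergent runs can be arbitrarily slow when $\kappa>2$. In two dimensions, with the first two step sizes free, failure has measure zero.

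**Key words:** Convex quadratic minimization, BB method, Three-point step size, R-linear convergence, Nonconvergence

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x)=\tfrac12(x-x^*)^TA(x-x^*), \tag{1.1}$$

where $A$ is symmetric positive definite with condition number $\kappa$, and the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.2}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Barzilai and Borwein [1] fitted a scalar matrix to the last pair and obtained the BB step sizes

$$\alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{BB_2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}. \tag{1.3}$$

Raydan [2] proved convergence on (1.1) from every start, and Dai and Liao [3] proved R-linear convergence. Friedlander et al. [4] extended convergence to steps with retards, and Dai [5] gave a general sufficient condition for R-linear convergence, Property A. Recently Yang and Yuan found the sharp worst-case factor $(\kappa-1)/(\kappa+1)$ of the BB method [6] and a compactness proof of its R-linear convergence [7].

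Secant conditions that combine several steps appear in the quasi-Newton methods of Ford and Moghrabi [8]. Zheng and Zheng [9] derived a BB-type step from such a condition and analyzed its global convergence on quadratics. Sun, Zhao and Wang [10] built four step sizes, TBB1, TBB2, $TBB1'$ and $TBB2'$, from the points $x_k,x_{k-1},x_{k-2}$. They analyzed them with clipping and a line search, and $TBB1'$ solved the most problems in their tests.

We ask which three-point step sizes retain the basic property of (1.3), convergence on quadratics with no safeguard. The arguments of [2–5] use the fact that a dominant eigencomponent of the gradient influences the step size. This can fail with three points, because $x_k-x_{k-2}$ does not register a component that oscillates with period two. We give a necessary and sufficient condition for every fixed least-squares three-point rule and every matrix $A$.

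The sufficiency part is closest to [5, 7, 9], and we claim no priority for the convergence of rules covered there. To our knowledge, the exact criterion, the nonconvergent runs and the results at the critical weight are new.

Section 2 describes the step sizes, and Section 3 states the algorithm. Sections 4 and 5 prove the two halves of the criterion. Section 6 studies $TBB1'$ and $TBB2'$, and Section 7 gives a closed-form example.

## 2. Formulas for three-point step sizes

A *three-point rule* is given by a nonempty finite list of nonzero real pairs $(c_j,c_j')$. Put

$$r_{k,j}=c_js_{k-1}+c_j's_{k-2},\qquad w_{k,j}=c_jy_{k-1}+c_j'y_{k-2}.$$

Fitting $r_{k,j}\approx\alpha w_{k,j}$ by least squares, in the two ways used for (1.3), gives a long and a short step:

$$\alpha_k=\frac{\sum_j\|r_{k,j}\|^2}{\sum_jr_{k,j}^Tw_{k,j}}\qquad\text{or}\qquad \alpha_k=\frac{\sum_jr_{k,j}^Tw_{k,j}}{\sum_j\|w_{k,j}\|^2}. \tag{2.1}$$

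A rule uses the same form at every step. We say that it *has weight* $\mu$ if all its pairs are multiples of $(1,\mu)$. It then depends only on $r_k=s_{k-1}+\mu s_{k-2}$. Every other rule *has no weight*.

**Remark 2.1.** The BB steps have weight $0$. TBB1 and TBB2 are the long and short steps for the list $(1,0),(1,1)$, so they have no weight. The steps $TBB1'$ and $TBB2'$ are introduced in [10] as affine combinations of the two BB steps. Inserting the coefficients (2.11) and (2.13) of [10] cancels the BB steps and leaves

$$\frac{\|x_k-x_{k-2}\|^2}{(x_k-x_{k-2})^T(g_k-g_{k-2})}\qquad\text{and}\qquad\frac{(x_k-x_{k-2})^T(g_k-g_{k-2})}{\|g_k-g_{k-2}\|^2}.$$

These are the two rules of weight $1$. (In [10] the symbol $s_{k-2}$ denotes $x_k-x_{k-2}$.)

## 3. Algorithm and Properties

We study the following method, which has neither clipping nor a line search.

**Step 1** Choose $x_0\ne x^*$ and $\alpha_0>0$. Set $x_{-1}=x_0$ and $k=0$.

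**Step 2** Compute $x_{k+1}$ from (1.2) and increase $k$ by one. Stop if $g_k=0$.

**Step 3** Compute $\alpha_k$ from (2.1). If all $r_{k,j}$ vanish, use the corresponding BB step instead. Return to Step 2.

A sequence produced in this way is called a *run*. Its step $\alpha_1$ is always a BB step.

**Remark 3.1.** The substitution $x-x^*\mapsto A^{1/2}(x-x^*)$ turns a short rule into the long rule with the same step sizes, as for BB in [6, 7]. We therefore treat only long rules. Each step multiplies the projection of $g_k$ on an eigenspace by a scalar. After scaling, we may thus assume

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad 1=\lambda_1<\dots<\lambda_m=\kappa .$$

The case $m=1$ is trivial, so let $m\ge2$. Superscripts denote coordinates.

Put $\theta_k=1/\alpha_k$. A terminated run is continued by $x_k=x^*$, with $\theta_k$ from Step 3 where that is defined and $\theta_k=1$ otherwise. Since $w_{k,j}=Ar_{k,j}$, we have for $k\ge1$

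$$g_{k+1}^i=(1-\lambda_i/\theta_k)g_k^i,\qquad 1\le\theta_k\le\kappa, \tag{3.1}$$

$$\sum_j\sum_i(\lambda_i-\theta_k)(r_{k,j}^i)^2=0. \tag{3.2}$$

**Lemma 1** Let $k\ge2$. For a rule of weight $\mu$,

$$r_k=-\frac{1}{\theta_{k-2}\theta_{k-1}}\big((\theta_{k-2}+\mu\theta_{k-1})I-A\big)g_{k-2}. \tag{3.3}$$

For any rule, if all $r_{k,j}$ vanish and $g_{k-2}\ne0$, then the rule has a weight $\mu$, and $g_{k-2}$ is an eigenvector with eigenvalue $\theta_{k-2}+\mu\theta_{k-1}$.

**Proof.** Formula (3.3) follows from $s_k=-g_k/\theta_k$ and $g_{k-1}=(I-A/\theta_{k-2})g_{k-2}$. If the rule has no weight, its pairs span $(0,1)$. The vanishing of all $r_{k,j}$ then gives $s_{k-2}=0$, and so $g_{k-2}=0$. ∎

For a rule of weight $\mu$ we use the notation

$$\xi_k=\Big|\frac{g_k^1}{g_k^m}\Big|,\qquad z_k=\frac{\theta_k-1}{\kappa-\theta_k},\qquad v_k=\theta_{k-2}+\mu\theta_{k-1}-\kappa .$$

Whenever $1<\theta_k<\kappa$ and $g_k^m\neq0$,

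$$\xi_{k+1}=z_k\xi_k. \tag{3.4}$$

A *tail* is a sequence $(g_{N+k},\theta_{N+k})_{k\ge0}$ taken from a run, with $N\ge1$. We index every tail from $0$. The next lemma settles the boundary case of the criterion.

**Lemma 2** Let the rule have weight $\mu\ge1$, and let $\kappa=1+\mu$. No termwise limit of tails satisfies $g_0^1=0$, $g_0^m\ne0$ and $\theta_k=1$ for all $k$.

**Proof.** Suppose that a sequence of tails has such a limit. Far enough along this sequence, each tail satisfies $g_k^m\ne0$ and $\theta_k<\min\{\lambda_2,\kappa-\frac12\}$ for $k\le7$, and $v_k\le1$ for $2\le k\le4$.

If $g_k^1=0$ for some $k\le5$, then $\theta_{k+2}$ is the Rayleigh quotient of a nonzero vector with first coordinate zero. This gives $\theta_{k+2}\ge\lambda_2$, which is false. Hence $g_k^1\ne0$ for $k\le5$, and therefore $\theta_k>1$ for $k\le4$.

Let $2\le k\le4$. Since $\kappa=1+\mu$, we have $v_k\ge\theta_{k-2}-1\ge z_{k-2}/2$. The terms of (3.2) with $1<i<m$ are nonnegative. Dropping them and using (3.3) gives

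$$z_k\ge\Big(\frac{v_k}{(v_k+\kappa-1)\xi_{k-2}}\Big)^2\ge c\,\frac{z_{k-2}^2}{\xi_{k-2}^2},\qquad c=\frac1{4\kappa^2}.$$

Multiply these inequalities, using the one for $k=2$ twice. By (3.4),

$$z_4z_3z_2^2\ge c^4\frac{z_2^2z_1^2z_0^4}{\xi_2^2\xi_1^2\xi_0^4}=c^4\frac{z_2^2}{\xi_0^8}.$$

Thus $z_3z_4\xi_0^8\ge c^4$. This is impossible, because $z_3$, $z_4$ and $\xi_0$ tend to zero along the sequence of tails. ∎

## 4. Linear convergence

**Theorem 1** Suppose that the rule has no weight, or has a weight $\mu$ with $\mu<1$ or $\kappa\le1+\mu$. Then there are $C>0$ and $q\in(0,1)$, depending only on the rule and on $A$, such that every run satisfies

$$\|g_k\|\le Cq^k\|g_1\|,\qquad k\ge1 .$$

We combine an induction over eigenvalues, in the spirit of [2], with a compactness argument of the kind used in [7]. The step size is discontinuous where all $r_{k,j}$ vanish, so we work with limits of whole sequences.

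**Proof.** Let $\mathcal K$ be the closure of the set of tails under termwise convergence. Its elements satisfy (3.1) for $k\ge0$. With $s_k=-g_k/\theta_k$, they also satisfy (3.2) and Lemma 1 for $k\ge2$. The set $\mathcal K$ is invariant under shifts and under positive scaling of $(g_k)$. Since $\|g_{k+1}\|\le\kappa\|g_k\|$, its part with $\|g_0\|=1$ is sequentially compact.

Let $\mathcal K_l$ consist of the elements with $g_0^i=0$ for all $i<l$. We prove the following statement by downward induction on $l$.

$(P_l)$ There is $N_l$ such that every element of $\mathcal K_l$ has $\|g_k\|\le\frac12\|g_0\|$ for some $1\le k\le N_l$.

Statement $(P_{m+1})$ is trivial. Assume $(P_{l+1})$. Then there is $\delta>0$ such that every element of $\mathcal K_l$ satisfies

$$|g_0^l|\le\delta\|g_0\|\quad\Longrightarrow\quad\min_{1\le k\le N_{l+1}}\|g_k\|\le\tfrac34\|g_0\|. \tag{4.1}$$

Otherwise a limit of normalized counterexamples would lie in $\mathcal K_{l+1}$ and violate $(P_{l+1})$.

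Suppose that $(P_l)$ fails. By compactness, some element of $\mathcal K_l$ has $\|g_k\|\ge\frac12$ for all $k$. There are two cases.

(a) For each $k\ge2$, some $r_{k,j}$ is nonzero. Then (3.2) gives $\theta_k\ge\lambda_l$, so $|g_{k+1}^l|\le(1-1/\kappa)|g_k^l|$. Hence (4.1) applies to all sufficiently late shifts. Repeated application gives $\inf_k\|g_k\|=0$, a contradiction.

(b) All $r_{k,j}$ vanish for some $k\ge2$. By Lemma 1 the rule has a weight $\mu$, and after a shift $g_0$ is an eigenvector, with eigenvalue $\lambda$ say. If $r_k\ne0$ for some $k\ge2$, then $\theta_k=\lambda$ and $g_{k+1}=0$, which is excluded. Consequently

$$s_{k+1}=-\mu s_k,\qquad \theta_k+\mu\theta_{k+1}=\lambda\qquad(k\ge0).$$

- If $|\mu|<1$, then $g_k=-\theta_ks_k\to0$.
- If $\mu\le-1$, all $g_k$ point in the same direction. Thus $0<1-\lambda/\theta_k\le1-1/\kappa$, and again $g_k\to0$.
- If $\mu\ge1$, the hypothesis gives $\kappa\le1+\mu\le\theta_k+\mu\theta_{k+1}=\lambda\le\kappa$. Hence $\lambda=\kappa=1+\mu$ and $\theta_k\equiv1$, contrary to Lemma 2.

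Each possibility is contradictory, so $(P_l)$ holds.

By $(P_1)$, from any index $k\ge1$ of a run the gradient norm is halved within $N_1$ steps. In between it grows by a factor of at most $\kappa^{N_1}$. The theorem follows. ∎

## 5. Nonconvergence

In this section the rule has weight $\mu\ge1$, and $\kappa>1+\mu$.

A run is *planar* if only the coordinates $1$ and $m$ of $g_0$ are nonzero. It is *nondegenerate up to $k$* if both are nonzero and $1<\theta_j<\kappa$ for $0\le j\le k$. If a planar run is nondegenerate up to $k-1$, where $k\ge2$, then $r_k^1\ne0$ and (3.3) gives

$$z_k=\Big(\frac{v_k}{(v_k+\kappa-1)\xi_{k-2}}\Big)^2. \tag{5.1}$$

Such a run is therefore nondegenerate up to $k$ exactly when $v_k\ne0$. In either case $\theta_k$ and $v_{k+1}$ depend continuously on $g_0$.

Put

$$\zeta_k=(\theta_k-\tfrac12)\xi_k,\qquad\rho=\frac{\kappa-1}{\kappa-\frac12},\qquad\eta_0=(32\mu\kappa^3)^{-1/2}.$$

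Then $\xi_k\le2\zeta_k$. If $v_k\le\frac12$, then $\kappa-\theta_{k-2}=\mu\theta_{k-1}-v_k\ge\theta_{k-1}-\frac12$ and $\mu\theta_{k-1}\le\kappa-\frac12$. With (3.4), this shows

$$v_k\le\tfrac12\quad\Longrightarrow\quad\theta_{k-2},\theta_{k-1}\le\kappa-\tfrac12,\qquad\zeta_{k-1}\le(\theta_{k-2}-1)\xi_{k-2}\le\rho\,\zeta_{k-2}. \tag{5.2}$$

Fix $\theta_0\in(1,\kappa)$, and parametrize planar runs by $(g_0^1,g_0^m)=(\xi_0,1)$. A *crossing at time $k$* is a compact interval of values $\xi_0>0$ on which:

- the run is nondegenerate up to $k-1$;
- $\zeta_{k-2}\le\eta_0$;
- the range of $v_k$ is exactly $[0,\frac12]$.

**Lemma 3** Every crossing $I_{k_0}$ at time $k_0$ begins a nested sequence $I_{k_0}\supset I_{k_0+1}\supset\cdots$, in which $I_K$ is a crossing at time $K$. There is $C$, independent of $K$, such that on $I_K$

$$\xi_{j-2}\le C\rho^j\quad(k_0\le j\le K),\qquad 0\le v_j\le C\rho^j\quad(k_0\le j<K), \tag{5.3}$$

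$$C^{-1}\mu^K\le|g_K^m|\le C\mu^K. \tag{5.4}$$

**Proof.** Consider a crossing at time $k$. Wherever $v_k=0$, we have $\theta_k=1$ and $\theta_{k-1}=(\kappa-\theta_{k-2})/\mu<(\kappa-1)/\mu$. Hence

$$v_{k+1}<\frac{\kappa-1}{\mu}+\mu-\kappa=-\frac{(\mu-1)(\kappa-1-\mu)}{\mu}\le0. \tag{5.5}$$

Wherever $v_k=\frac12$, (5.1) gives $z_k\ge(4\kappa\eta_0)^{-2}$. Then $\mu(\kappa-\theta_k)\le\mu\kappa/z_k\le\frac12$, so

$$v_{k+1}=\theta_{k-1}+(\mu-1)\kappa-\mu(\kappa-\theta_k)>\tfrac12 .$$

By continuity, there is a compact subinterval on which the range of $v_{k+1}$ is $[0,\frac12]$. By (5.5) it contains no zero of $v_k$, so its runs are nondegenerate up to $k$. By (5.2) it is a crossing at time $k+1$. This constructs the nested sequence.

The bound on $\xi_{j-2}$ follows from (5.2). For $k_0\le j<K$, (5.2) also gives $z_j\le2\kappa$. Hence (5.1) yields $v_j\le\kappa\sqrt{2\kappa}\,\xi_{j-2}$, which proves (5.3).

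For $k_0-2\le j\le K-2$,

$$\frac{|g_{j+1}^m|}{|g_j^m|}=\frac{\kappa-\theta_j}{\theta_j}=\mu\,\frac{\theta_{j+1}}{\theta_j}\Big(1-\frac{v_{j+2}}{\mu\theta_{j+1}}\Big).$$

The last factors lie in $[\frac12,1]$, and by (5.3) their product is bounded below independently of $K$. The ratios $\theta_{j+1}/\theta_j$ telescope. Finally, $|g_K^m/g_{K-1}^m|\in[1/(2\kappa),\kappa]$, and $|g_{k_0-2}^m|$ is continuous and positive on $I_{k_0}$. This proves (5.4). ∎

**Lemma 4** If $\theta_0>1$ is sufficiently close to $1$, there is a crossing at time $3$.

**Proof.** Let $1<\theta_0<\kappa-\mu$. The BB step gives $\theta_1=(\kappa+\xi_0^2)/(1+\xi_0^2)$, which decreases from $\kappa$ to $1$ as $\xi_0$ increases. Thus $v_2$ has a single zero $\bar\xi$ and is positive on $(0,\bar\xi)$. Since $(\kappa-1)/\mu>1$, the number $\bar\xi$ stays bounded as $\theta_0\downarrow1$.

At $\bar\xi$ we have $v_3<0$, by the computation (5.5). As $\xi_0\to0$, we have $\theta_1\to\kappa$ and $v_2\to\theta_0+(\mu-1)\kappa>0$. Hence $\theta_2\to\kappa$ and $v_3\to\mu\kappa$. So $(0,\bar\xi)$ contains a compact interval on which the range of $v_3$ is $[0,\frac12]$. On this interval $\zeta_1\le\kappa z_0\bar\xi$, which is at most $\eta_0$ when $\theta_0$ is close to $1$. ∎

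**Theorem 2** Let the rule have weight $\mu\ge1$, and let $\kappa>1+\mu$. For every $\alpha_0<1/\lambda_1$ sufficiently close to $1/\lambda_1$, there are $x_0$ and $C$ such that

$$C^{-1}\mu^k\le\|g_k\|\le C\mu^k\qquad\text{for all }k.$$

**Proof.** Apply Lemma 3 to the crossing of Lemma 4, and take $\xi_0\in\bigcap_KI_K$. The claim follows from (5.4) and $\xi_k\to0$. ∎

Theorems 1 and 2 give the criterion.

**Corollary 1** A three-point rule converges on (1.1) for all $(x_0,\alpha_0)$ if and only if it does not have a weight $\mu$ with $1\le\mu<\kappa-1$. In particular, TBB1 and TBB2 converge R-linearly for every $A$. The rules $TBB1'$ and $TBB2'$ converge from every start if and only if $\kappa\le2$.

**Remark 5.1.** The runs of Theorem 2 never use the fallback in Step 3. None of their gradients is an eigenvector, so the two BB steps always differ and the original formulas of [10] are defined. Multiplying $f$ by a constant makes the first step equal to $1$, the value used in [10].

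## 6. Convergence properties of $TBB1'$ and $TBB2'$

From now on $\mu=1$. We first describe all runs. The proof uses only (3.1) and, for $k\ge2$, (3.2). It therefore remains valid if $\theta_1\in[1,\kappa]$ is chosen freely.

**Theorem 3** For every $A$, every run satisfies $\sum_k\|x_k-x_{k-2}\|<\infty$. Moreover, either $x_k\to x^*$, or there are $a,b\in[\lambda_1,\lambda_m]$ and $u\ne0$ such that

$$Au=(a+b)u,\qquad\theta_{2k}\to a,\quad\theta_{2k+1}\to b,\qquad x_{2k}\to x^*+u,\quad x_{2k+1}\to x^*-\tfrac ba u.$$

**Proof.** Put $e_k=x_k-x^*$, so that $r_k=e_k-e_{k-2}$. We prove $\sum_k|r_k^l|<\infty$ by induction on $l$. Assume that $\sigma_k=\sum_{i<l}|r_k^i|$ is summable, which is trivial for $l=1$.

Let $t_k=1-\lambda_l/\theta_k$ and $q=\max\{\frac12,1-\frac1\kappa\}$. Then $1-\kappa\le t_k\le q$. Call an index $k\ge2$ *overshooting* if $t_k<-1/(2\kappa)$. At every other index $k\ge2$ we have $|t_k|\le q$.

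At an overshooting index, $\lambda_l-\theta_k>\theta_k/(2\kappa)$. Also (3.2) gives $(\lambda_l-\theta_k)(r_k^l)^2\le\theta_k\sigma_k^2$. Hence

$$|e_k^l-e_{k-2}^l|\le\sqrt{2\kappa}\,\sigma_k. \tag{6.1}$$

The overshooting indices therefore contribute a finite amount to $\sum_k|r_k^l|$.

Now let $B=\{j,\dots,j'\}$ be a finite maximal block of consecutive overshooting indices, with $j\ge3$. Since $j-1$ is not overshooting, $t_{j-1}t_{j-2}\le q$. Indeed, this is clear if $t_{j-1}\ge0$, and otherwise $|t_{j-1}t_{j-2}|\le\frac12$. Thus

$$(1-q)|e_{j-2}^l|\le|e_j^l-e_{j-2}^l|\le\sqrt{2\kappa}\,\sigma_j .$$

Both $|e_{j-2}^l|$ and $|e_{j-1}^l|$ are therefore at most $C\sigma_j$, where $C$ denotes constants depending only on $\kappa$. Applying (6.1) along $B$, and then taking one more step, gives

$$|e_{j'-1}^l|+|e_{j'}^l|+|e_{j'+1}^l|\le C\sum_{k\in B}\sigma_k .$$

In the gap between $B$ and the next overshooting index, $|e_k^l|$ decreases geometrically with ratio at most $q$. This gap therefore contributes at most $C\sum_{k\in B}\sigma_k$. The first gap contributes a finite amount by the same geometric decay. Summing over the blocks completes the induction.

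It follows that $e_{2k}\to u$ and $e_{2k+1}\to u'$ for some $u,u'$. For any limit points $a$ of $\theta_{2k}$ and $b$ of $\theta_{2k+1}$,

$$u'=(I-A/a)u,\qquad u=(I-A/b)u'.$$

Either both limits vanish, or neither does and these equations determine $a$ and $b$. In the second case, eliminating $u'$ gives $Au=(a+b)u$, and then $u'=-(b/a)u$. ∎

**Remark 6.1.** On a nonconvergent run, $\alpha_k/\alpha_k^{BB_2}$ has the limit points $(a+b)/a$ and $(a+b)/b$, and one of them is at least $2$. The algorithm of [10] clips the step at $\sigma_2\alpha_k^{BB_2}$ with $\sigma_2<2$, so it alters every such run. Our results therefore do not conflict with the global convergence theorem of [10].

For the rest of this section let $\kappa>2$, and write $\epsilon_k=\theta_k-1$.

**Lemma 5** There is $C_0$, depending only on $\kappa$, with the following property. If $k\ge2$, a planar run is nondegenerate up to $k+3$, and $|v_j|\le\frac12$ for $k\le j\le k+4$, then

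$$\epsilon_{k+2}\ge(1-C_0\xi_{k-2})\epsilon_k .$$

**Proof.** By enlarging $C_0$ we may assume that $\xi_{k-2}$ is small. By (5.2), $z_j\le2\epsilon_j$ for $k-2\le j\le k+3$. Let $j\in\{k,k+2\}$. From (5.1) and (3.4),

$$|v_j|\le C\xi_{j-2}\sqrt{\epsilon_j},\qquad|v_{j+1}|\le C\xi_{j-1}\le C\xi_{j-2}\epsilon_{j-2}.$$

Since $\epsilon_{j-2}-\epsilon_j=v_j-v_{j+1}$, we obtain

$$\epsilon_{j-2}\le\epsilon_j+C\xi_{j-2}\big(\sqrt{\epsilon_j}+\epsilon_{j-2}\big). \tag{6.2}$$

For $j=k$ this gives $\epsilon_{k-2}\le C\sqrt{\epsilon_k}$. Hence $\xi_k=z_{k-1}z_{k-2}\xi_{k-2}\le C\xi_{k-2}\sqrt{\epsilon_k}$.

There is nothing to prove if $\epsilon_{k+2}\ge\epsilon_k$. Otherwise (6.2) with $j=k+2$ gives

$$\epsilon_k\le\epsilon_{k+2}+C\xi_k\sqrt{\epsilon_k}\le\epsilon_{k+2}+C\xi_{k-2}\epsilon_k .\qquad∎$$

The next lemma shows that a run can stall for a long time, make progress, and then stall again. Its proof uses logarithmic variables, as in the two-dimensional analysis of the BB method [1, 6].

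**Lemma 6** Let $I$ be a crossing and let $\eta>0$. There is $c_I>0$ such that, for every sufficiently large $K$, the interval $I$ contains a crossing at time $K+9$ on which $\|g_K\|\ge c_I$ and $\|g_{K+2}\|\le\eta$.

**Proof.** Take the nested crossings $I_K\subset I$ of Lemma 3. By (5.4), $|g_K^m|$ is bounded above and away from zero on $I_K$, uniformly in $K$. This provides $c_I$.

Choose a fixed $k_1$ so large that (5.3) gives $C_0\xi_{j-2}\le\frac12$ for $k_1\le j\le K$. The functions $\epsilon_{k_1}$ and $\epsilon_{k_1+1}$ have positive minima on $I_{k_1+2}$. Lemma 5 and (5.3) then bound $\epsilon_j$ away from zero on $I_K$ for $k_1\le j\le K-2$, uniformly in $K$. Also $\epsilon_{K-1}\ge\epsilon_{K-3}-v_{K-1}$. So there is $c>0$ such that, for all large $K$,

$$1+c\le\theta_{K-2},\theta_{K-1}\le\kappa-\tfrac12\quad\text{on }I_K. \tag{6.3}$$

Shift the time index so that $K$ becomes $0$. Put $h_j=-\log\xi_j$, $u_j=\frac12\log z_j$ and $R=h_{-2}$. By (5.3), $R\to\infty$ uniformly on $I_K$ as $K\to\infty$. All error terms below are uniform. Equations (3.4) and (5.1) become

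$$h_{j+1}=h_j-2u_j,\qquad u_j=h_{j-2}+\log\frac{|v_j|}{v_j+\kappa-1}. \tag{6.4}$$

By (6.3), both $h_{-1}$ and $h_0$ equal $R+O(1)$.

The function $p=u_0/R$ is continuous where $v_0>0$. It tends to $-\infty$ as $v_0\to0$, and it equals $1+o(1)$ where $v_0=\frac12$. Hence there is a compact interval $J\subset I_K$ on which $v_0>0$ and the range of $p$ is $[-\frac13,-\frac14]$. On $J$ we have $v_0=o(1)$ and $\theta_0=1+o(1)$, so

$$v_1=v_0+\theta_0-\theta_{-2}\le-c/2 .$$

We now iterate (6.4) on $J$. If $v_j$ is bounded away from zero, then $u_j=h_{j-2}+O(1)$. If $u_j/R$ is bounded away from zero, then $\theta_j$ tends to $\kappa$ when $u_j>0$ and to $1$ when $u_j<0$. Up to terms $o(1)$, this gives the following values.

| $j$ | $v_j$ | $u_j/R$ | $\theta_j$ | $h_{j+1}/R$ |
|---|---|---|---|---|
| 0 | $0$ | $p$ | $1$ | $1-2p$ |
| 1 | $\le-c/2$ | $1$ | $\kappa$ | $-1-2p$ |
| 2 | $1$ | $1$ | $\kappa$ | $-3-2p$ |
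| 3 | $\kappa$ | $1-2p$ | $\kappa$ | $-5+2p$ |
| 4 | $\kappa$ | $-1-2p$ | $1$ | $-3+6p$ |
| 5 | $1$ | $-3-2p$ | $1$ | $3+10p$ |
| 6 | $2-\kappa$ | $-5+2p$ | $1$ | $13+6p$ |
| 7 | $2-\kappa$ | $-3+6p$ | $1$ | $19-6p$ |

In particular, $v_8=2-\kappa+o(1)$ is nonzero, and $u_8/R=3+10p+o(1)$. The runs on $J$ are thus nondegenerate up to $8$.

Where $p=-\frac13$, we get $\theta_8\to1$ and $v_9\to2-\kappa<0$. Where $p=-\frac14$, we get $\theta_8\to\kappa$ and $v_9\to1$. Moreover, $\zeta_7\le\kappa e^{-h_7}\to0$ throughout $J$. So $J$ contains a crossing at time $9$.

Finally, $|g_2^1|\le|g_0^1|=o(1)$ and $|g_2^m|\le(\kappa-\theta_1)\kappa|g_0^m|=o(1)$ on $J$. Thus $\|g_2\|\le\eta$ when $K$ is large. ∎

**Theorem 4** Let $\kappa>2$, let $\alpha_0$ be as in Theorem 2, and let $\delta_k\to0$ be any positive sequence. There is $x_0$ such that $x_k\to x^*$ and $\|g_k\|\ge\delta_k$ for infinitely many $k$.

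**Proof.** Start from the crossing of Lemma 4 and apply Lemma 6 repeatedly. At the $i$th application, take $\eta=1/i$ and choose $K_i$ so large that $K_i>K_{i-1}$ and $\delta_{K_i}\le c_I$, where $I$ is the current crossing. A point common to these nested compact intervals gives a run with $\|g_{K_i}\|\ge\delta_{K_i}$ and $\|g_{K_i+2}\|\le1/i$ for all $i$. The second inequality excludes the two-cycle in Theorem 3, so $x_k\to x^*$. ∎

Thus for $\kappa>2$ even the convergent runs obey no common rate. The last result shows that failure is exceptional in the plane.

**Theorem 5** Let $n=2$ and $\kappa>2$. Choose both $\alpha_0$ and $\alpha_1$ freely in $(1/\lambda_2,1/\lambda_1)$, and use a rule of weight $1$ for $k\ge2$. Then $x_k\to x^*$ for Lebesgue-almost every $(x_0,\alpha_0,\alpha_1)$.

**Proof.** If some $g_k$ is an eigenvector, then $\theta_{k+2}$ equals its eigenvalue unless the run has already stopped, and the run terminates. A nonconvergent run is therefore nondegenerate at all times. Its states $(\xi_k,\theta_k,\theta_{k+1})$ form an orbit in $(0,\infty)\times(1,\kappa)^2$ of the smooth map

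$$\Phi(\xi,\theta,\theta')=(z(\theta)\xi,\ \theta',\ \theta''),\qquad z(\theta'')=\Big(\frac{v}{(v+\kappa-1)\xi}\Big)^2 .$$

Here $z(\theta)=(\theta-1)/(\kappa-\theta)$, and $\Phi$ is defined where $v=\theta+\theta'-\kappa\ne0$. Differentiation gives

$$|\det D\Phi|=2z(\theta)(\theta''-1)(\kappa-\theta'')\left|\frac1{(\theta-1)(\kappa-\theta)}+\frac1{v(v+\kappa-1)}\right|. \tag{6.5}$$

This is nonzero almost everywhere, so preimages of null sets are null.

Each point $(\xi^+,\theta',\theta'')$ has at most four preimages. Indeed, $\xi=\xi^+/z(\theta)$, and $\theta$ solves one of the two equations

$$v(\theta-1)=\pm\sqrt{z(\theta'')}\,\xi^+(v+\kappa-1)(\kappa-\theta).$$

Each has degree at most two in $\theta$, and neither is an identity, as $\theta=\kappa$ shows.

Let $E$ be the set of states whose whole forward orbit is defined and lies in $\{\xi\le1,\ |\det D\Phi|\ge8\}$. It is a bounded Borel set with $\Phi(E)\subset E$. By the area formula, its measure satisfies

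$$8|E|\le\int_E|\det D\Phi|\le4|E| .$$

Hence $|E|=0$.

On a nonconvergent run, Theorem 3 gives $a+b=\kappa$, so $v_k\to0$. By (5.2), $\xi_k\to0$ geometrically. Lemma 5 then gives $a,b>1$, and hence also $a,b<\kappa$. By (6.5), $|\det D\Phi|\to\infty$ along the orbit. The initial state therefore belongs to the null set $\bigcup_k\Phi^{-k}(E)$. ∎

## 7. Example

**Example 7.1** Apply $TBB1'$ to $f(x)=\frac12x^T\operatorname{diag}(1,2,3)\,x$, with $x_0=(6,3,\sqrt2)^T$ and $\alpha_0=5/6$. Then $g_0=(6,6,3\sqrt2)^T$, so $\alpha_1=90/162=5/9$. With $\tau=2/27$, the iterates are

$$x_{2k}=(6\tau^k,\ 3\tau^k,\ \sqrt2)^T,\qquad x_{2k+1}=(\tau^k,\ -2\tau^k,\ -3/\sqrt2)^T .$$

To verify this, note that alternating the step sizes $5/6$ and $5/9$ produces these points. The differences $x_{2k}-x_{2k-2}$ and $x_{2k+1}-x_{2k-1}$ are parallel to $(2,1,0)^T$ and $(1,-2,0)^T$. Their Rayleigh quotients are $6/5$ and $9/5$, so the rule returns exactly these step sizes.

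The third coordinate never enters the step size after $\alpha_1$, and $f(x_k)$ has the limit points $3$ and $27/4$. For the function $\frac56f$, the same iterates arise from $\alpha_0=1$.

## 8. Conclusion

A fixed least-squares three-point step size converges on a strictly convex quadratic from every start unless it uses only $s_{k-1}+\mu s_{k-2}$ with $1\le\mu<\kappa-1$. TBB1 and TBB2 therefore need no safeguard on quadratics. The rules $TBB1'$ and $TBB2'$ lie at the critical weight. Their runs are always bounded, but for $\kappa>2$ they can approach a two-cycle or converge arbitrarily slowly.

Almost-everywhere convergence has been proved here only for $n=2$, with two free initial step sizes. We do not know whether it holds in higher dimensions.
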